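# Online conditional tests from black-box tests: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional test that is valid for fixed designs can fail when covariates are chosen in response to earlier outputs. We determine the worst-case number of observations needed to repair this, for arbitrary hypotheses and tests. Suppose that a test on $n$ observations is valid under independent sampling, and that some online predictor has cumulative Kullback–Leibler error at most $R\ge1$ under the null. We convert the test, as a black box, into one that uses $O(n\sqrt R)$ observations, is valid under all online sampling, and keeps its power against i.i.d. alternatives. The factor $\sqrt R$ is optimal for every $n\ge2$ and $R$. When the output set $\mathcal Z$ is finite, no learnability is needed: every test valid for i.i.d. data can be converted with $O(n^2\log|\mathcal Z|)$ observations, and this is optimal in both parameters. The quadratic loss already occurs in stratified two-sample testing. For continuous outputs, we exhibit an alternative that is detectable from two observations under independent sampling and that no online-valid test detects at any sample size.

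## 1 Introduction and related work

In feedback control, process monitoring and adaptive experiments, the next input depends on earlier outputs, often through a rule unknown to the analyst. Massiani et al. [1] give a framework for conditional tests whose level survives such *online sampling*. They obtain these tests from confidence bounds for kernel ridge regression (KRR), with separate arguments for independent and online data. Most conditional tests come with only the first kind of guarantee. This raises a question about the framework as a whole: **can every test valid under independent sampling be made valid under online sampling, and at what cost?**

Existing answers concern particular estimators. Self-normalized bounds [1, 2, 3] and online-to-confidence-set conversions [4] multiply the squared width of an interval by a learning bound $R$, such as the information gain. When the variance decays inversely with the sample size, this costs a factor $R$ in observations. Lattimore [5] and Hu and Simchi-Levi [6] show that the inflation is necessary when the width is measured on worst-case adaptive designs. That leaves open the cost of being valid on every design while measuring power on i.i.d. data. Online debiasing [7] can reduce this cost for linear functionals in linear models.

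We show that the worst-case cost, over all tests and hypotheses, is a factor of order $\sqrt R$. Our converted test has two parts. The first averages the black box over subsamples of one half of the data. The second is an *audit*, which checks that observations from the other half push the black box toward rejection about as much as those from the first. I.i.d. data pass the audit with high probability. Under the null, a large average together with a passed audit forces a test martingale to be large.

Other general conversions address different problems. Lee, Cha and Kim [8] turn conditional independence tests into conditional two-sample tests, both for i.i.d. samples. Koning and van Meer [9] and Ram and Ramdas [10] obtain validity under optional stopping without enlarging the set of sampling schemes. Closest in spirit, Blanc and Valiant [11] use subsampling to reduce adaptive contamination to oblivious contamination. Their adversary edits a sample, whereas ours chooses all covariates and cannot edit outputs.

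Our proofs borrow several ideas. We track a conditional rejection probability as in [9], use a PAC-Bayesian change of measure for martingales [12], and absorb variances with a quadratic offset [13]. The lower bounds steer a posterior martingale, as in games with incomplete information [14], and hide structure in continuous covariates, as in [15]. To our knowledge, the conversion and the matching lower bounds are new.

**Contributions and outline.**

1. We convert any test valid under independent sampling into an online-valid test with overhead $O(\sqrt R)$ (Theorem 3.1).
2. For finite outputs, we convert any i.i.d.-valid test with $O(n^2\log|\mathcal Z|)$ observations, with no assumption on the hypothesis (Corollary 3.3).
3. We transfer the result to kernel prior sets and covariate rejection regions (Corollaries 3.4 and 3.5).
4. We show that both rates are optimal, and that no conversion exists in general for continuous outputs (Section 4).

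Appendix A proves the conversion theorem, Appendix B the learning bounds, and Appendix C the lower bounds.

## 2 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$. The covariate set $\mathcal X$ and output set $\mathcal Z$ are standard Borel spaces, and $\mathcal W=\mathcal X\times\mathcal Z$. For a Markov kernel $p$ from $\mathcal X$ to $\mathcal Z$, the output distribution at $x$ is $p_x$. A *null set* $\Theta_0$ is an arbitrary set of such kernels.

**Sampling schemes.** Following [1], a process $W_t=(X_t,Z_t)$ is a *process of transition pairs* of $p$ if
$$\mathbb P[Z_t\in\cdot\mid W_{1:t-1},X_t]=p_{X_t}\quad\text{a.s. for all }t.$$
Nothing is assumed about the choice of $X_t$. By the tower property, every deterministic subsequence is again a process of transition pairs. For two-sample problems, we interleave the samples and include the group label in the covariate.

**Types of guarantees.** A test on $n$ observations is a measurable map $T:\mathcal W^n\to[0,1]$, giving the probability of rejection. Its *power* against a law $Q$ on $\mathcal W$ is $\int T\,dQ^{\otimes n}$.

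**Definition 2.1.** Consider the requirement that $\mathbb E\,T\le a$ for every $p\in\Theta_0$. The test has

- *i.i.d. level* $a$ if this holds for all i.i.d. transition pairs of $p$, whatever the covariate distribution;
- *independent level* $a$ if it holds for all fixed $x_{1:n}$ and independent outputs $Z_t\sim p_{x_t}$;
- *online level* $a$ if it holds for all processes of transition pairs of $p$.

Each guarantee implies the preceding one.

**Learning bounds.** A *predictor* $r$ measurably assigns a distribution $r_t=r_t(\cdot\mid W_{1:t-1},X_t)$ on $\mathcal Z$ to each history.

**Definition 2.2.** The predictor has an *$(N,R,\eta)$-bound* on $\Theta_0$ if, for every $p\in\Theta_0$ and every process of transition pairs of $p$,
$$\mathbb P\Big[\sum_{t=1}^N\mathrm{KL}(p_{X_t}\,\|\,r_t)\le R\Big]\ge1-\eta.$$

Nothing is required of the predictor under the alternative.

## 3 From independent to online sampling

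### 3.1 The converted test

Fix a test $T$ on $n$ observations, a predictor $r$, a margin $\delta\in(0,1)$ and an integer $m\ge5$. Put $N=nm$. Denote the first $N$ observations by $W'_1,\dots,W'_N$ and the next $N$ by $W_1,\dots,W_N$. The predictor is started at $W_1$ and never sees the first half.

**Subsampled rejection frequency.** For a finite multiset $h$ of observations, let $\bar T(h)$ be the average of $T$ over ordered $n$-tuples drawn from $h$ without replacement. Set $\bar T(h)=0$ if $h$ has fewer than $n$ elements. Define
$$U=\bar T(\{W'_1,\dots,W'_N\}).$$

**Scores.** For $0\le t\le N$, let $u_t(h)$ be the expected value of $\bar T$ after adding each of $W'_{t+1},\dots,W'_N$ to $h$ independently with probability $1/m$. The data are held fixed in this expectation. Writing $h+w$ for $h$ with $w$ added, set
$$\varphi(u)=u+\frac\delta8u^2,\qquad g_t(h,w)=\frac{\delta}{64}\Big[\varphi\big(u_t(h+w)\big)-\varphi\big(u_t(h)\big)\Big].$$
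Thus $g_t(h,w)$ measures how much $w$ favors rejection.

**Audit.** Draw $A\subseteq[N]$ by including each index independently with probability $1/m$. For $t\in A$, independently simulate an output $Z_t^*\sim r_t$, and form the multisets
$$H_t=\{(X_s,Z_s^*):s\in A,\ s\le t\}.$$
Let $\mathbf E_r$ denote expectation over this simulation, with the data held fixed. Define
$$\Gamma=\sum_{t=1}^N\Big[g_t(H_{t-1},W'_t)-4g_t(H_{t-1},W'_t)^2-\ln\big(1+g_t(H_{t-1},W_t)\big)\Big],\qquad \Lambda=\mathbf E_r\,e^{\Gamma/2}.$$

### 3.2 Guarantees

**Theorem 3.1.** *Let $T$ have independent level $a$ for $\Theta_0$, and let $r$ have an $(nm,R,\eta)$-bound on $\Theta_0$. Let $\alpha,\beta\in(0,1)$, and assume*
$$m\ge\max\left\{\frac{46\sqrt R}{\delta},\ \frac{1024}{\delta^2}\ln\frac4{\alpha\beta^2}\right\}.\tag{1}$$
*Then the test on $2nm$ observations*
$$T^{\mathrm{on}}=\mathbf 1\{U\ge a+3\delta/4\ \text{ and }\ \Lambda\le2/\beta\}$$
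*has the following properties.*

1. *It has online level $\alpha+\eta$ for $\Theta_0$.*
2. *It has power at least $1-\beta$ against every $Q$ against which $T$ has power at least $a+\delta$.*

*If also $m\ge2n/\delta$, it suffices that $T$ have i.i.d. level $a$.*

The construction uses neither $Q$ nor a description of $\Theta_0$. A single converted test therefore inherits the power of $T$ over a whole composite alternative.

The square root comes from balancing two terms. The martingale in the proof gains an amount of order $m\delta^2$ on the logarithmic scale. The audit pays for simulating outputs from $r$ in place of the unknown null kernel. Since it simulates only a fraction $1/m$ of the outputs, that payment is of order $R/m$.

### 3.3 Application to conditional testing

We use the following learning bounds, which follow from standard arguments [16, 17].

**Proposition 3.2.** *A predictor with an $(N,R,\eta)$-bound exists in each of the following cases.*

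1. *$\mathcal Z$ is finite, $\Theta_0$ is arbitrary, $R=N\ln|\mathcal Z|$ and $\eta=0$.*
2. *Every $p\in\Theta_0$ has the form $p_x=\mathcal N(f(x),\rho^2)$, where $\rho$ is fixed and $f$ has norm at most $S$ in the reproducing kernel Hilbert space of a kernel $k$. For any $\lambda>0$,*
$$R=\frac{\lambda S^2}{\rho^2}+3\gamma_N+4\ln\frac1\eta,\qquad\gamma_N=\sup_{x_{1:N}}\tfrac12\ln\det\big(I+\lambda^{-1}k(x_{1:N},x_{1:N})\big).$$
3. *Outputs are binary, $\Theta_0$ is finite, all output probabilities lie in $[1/4,3/4]$, and $R=6\ln|\Theta_0|+12\ln(1/\eta)$.*

In the first case, the requirement $m\ge46\sqrt R/\delta$ reads $m\ge46^2n\ln|\mathcal Z|/\delta^2$. This implies $m\ge2n/\delta$, which gives the following.

**Corollary 3.3.** *Let $2\le|\mathcal Z|<\infty$. Every test on $n$ observations with i.i.d. level $a$, for any null set, can be converted into a test with online level $\alpha$ on*
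$$O\left(\frac{n^2\ln|\mathcal Z|+n\ln(1/(\alpha\beta))}{\delta^2}\right)$$
*observations. The new test has power at least $1-\beta$ wherever the original has power at least $a+\delta$.*

For finite outputs, the three guarantees of Definition 2.1 thus allow exactly the same i.i.d. alternatives to be detected. Substituting the second case of Proposition 3.2 into (1) gives the kernel version.

**Corollary 3.4.** *In case 2 of Proposition 3.2, fix $S,\rho,\lambda,\delta$ and the error probabilities. Every test on $n$ observations with an independent level can be converted with $2N$ observations, for any multiple $N$ of $n$ satisfying $N\ge Cn\sqrt{1+\gamma_N}$. The constant $C$ depends only on the fixed parameters. If $\gamma_N=O(N^\theta)$ with $\theta\le1$, then $O(n^{2/(2-\theta)})$ observations suffice.*

For comparison, the KRR error bound at one covariate under a fixed design contains no determinant [18]. The online bound in [1] multiplies its square by a factor of order $\gamma_N$. When the posterior variance decays as $1/N$, that route costs a factor $\gamma_N$ in observations. Converting the fixed-design test costs $\sqrt{\gamma_N}$.

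Finally, consider a conditional hypothesis $H_0(x,p)$ on a prior set $\Theta$, as in [1]. Let $\Theta_x$ be the set of $p\in\Theta$ for which it holds at $x$.

**Corollary 3.5.** *For $j\ge1$, let $T_j$ be a test for $\Theta_{x_j}$, and let $w_j>0$ satisfy $\sum_jw_j\le1$. Convert each $T_j$ by Theorem 3.1, with both $\alpha$ and $\eta$ replaced by $w_j\alpha/2$. Add $x_j$ to the covariate rejection region once its converted test rejects. For every $p\in\Theta$ and every process of transition pairs of $p$, the probability that the region ever contains a covariate where $H_0$ holds is at most $\alpha$.*

This is a union bound over the indices $j$ with $p\in\Theta_{x_j}$. The original tests need only be valid at one covariate and one sample size. Under the bounds of Proposition 3.2, handling $e^{O(\sqrt R)}$ such tests does not change the order of the overhead.

**Remark 3.6.** The power guarantee extends to a stationary alternative with absolute regularity coefficients $b(\tau)$. Keeping every $\tau$-th observation preserves the online level. It lowers the power by at most $2Nb(\tau)$, by the usual comparison with independent samples [19].

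## 4 Optimality of the overhead

The tests below have level $1/2$ and a constant power margin. Repeating them a constant number of times gives any fixed level and power.

### 4.1 Stratified two-sample testing

Let $n\ge2$ and $K\in[n^2]$. Take $\mathcal Z=\{\pm1\}$ and $\mathcal X=\{\varnothing\}\cup([K]\times\{\pm1\})$, where $(j,i)$ denotes stratum $j$ and group $i$. The two-sample null states that $p_{(j,1)}=p_{(j,-1)}$ for all $j$. It contains the kernels $p^\sigma$, $\sigma\in\{\pm1\}^K$, which have mean $\sigma_j/2$ at $(j,\pm1)$ and mean $0$ at $\varnothing$.

Under the alternative $Q$, with probability $\sqrt K/n$ the covariate is a uniform pair $(j,i)$ and the output has mean $i/4$. Otherwise the covariate is $\varnothing$ and the output has mean $0$.

**Theorem 4.1.** *Some test on $n$ observations has independent level $1/2$ for the two-sample null and power at least $1/2+1/136$ against $Q$. Every test on $N$ observations with online level $\alpha$ for $\{p^\sigma\}$ has power against $Q$ at most*
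$$\alpha+\frac{5N}{n\sqrt K}.$$

For $K=n^2$, this is the ordinary comparison of two groups across $K$ equally likely strata. It takes $O(\sqrt K)$ observations with an independent level. By the theorem and Corollary 3.3, it takes $\Theta(K)$ with an online level.

### 4.2 Large output sets

**Theorem 4.2.** *For all integers $n\ge2$ and $d\ge1$, there are a null set and an alternative $Q$ with $|\mathcal Z|=8^d$ such that:*

1. *some test on $n$ observations has independent level $1/2$ and power at least $1/2+1/24$;*
2. *every test on $N\le n(n-1)d/16$ observations with online level $\alpha$ has power at most $\alpha+1/100$.*

Together with Theorem 4.1, which covers $2\le|\mathcal Z|<8$, this shows that the rate $n^2\ln|\mathcal Z|$ in Corollary 3.3 is optimal. With continuous outputs the cost can be infinite.

**Theorem 4.3.** *There are a null set and an alternative $Q$ such that a test on two observations has independent level $1/2$ and power $1$, while every test with online level $\alpha$, on any number of observations, has power at most $\alpha$.*

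### 4.3 The square-root law

**Corollary 4.4.** *For every $n\ge2$ and $R\ge1$, there are a null set and an alternative such that:*

1. *some test on $n$ observations has independent level $1/2$ and power at least $1/2+1/136$;*
2. *for all $C\ge1$, $\eta\in(0,1)$ and $N\le Cn\sqrt R$, some predictor has an $(N,\,5CR+12\ln(1/\eta),\,\eta)$-bound;*
3. *every test on at most $n\sqrt R/100$ observations with online level $\alpha$ has power at most $\alpha+1/10$.*

*Proof.* If $R\le n^2$, use Theorem 4.1 with $K=\lfloor R\rfloor\ge R/2$ and $\Theta_0=\{p^\sigma\}$, together with case 3 of Proposition 3.2. Otherwise, use Theorem 4.2 with $d=\lceil\sqrt R/n\rceil\le2\sqrt R/n$. Then $n(n-1)d/16\ge n\sqrt R/32$, and case 1 of Proposition 3.2 gives the bound $Nd\ln8\le5CR$. ∎

By the first two items, Theorem 3.1 applies with $m$ a sufficiently large constant multiple of $\sqrt R$. By the third, no conversion improves on it by more than a constant factor.

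## 5 Conclusion

Making a conditional test valid under online sampling costs, in the worst case, a factor of order $\sqrt R$ in observations, where $R$ is an online learning bound for the null. For finite outputs the resulting sample size is $\Theta(n^2\log|\mathcal Z|)$ in the worst case. For continuous outputs without a learning bound, it can be infinite.

Individual problems can be cheaper than these worst cases. Our power guarantee covers i.i.d. and mixing alternatives. The learning bound concerns the whole conditional distribution, so subgaussianity of the noise alone does not supply it. We have also not addressed computation: the audit is explicit, but we know no efficient way to evaluate it for a general black box.

## A Proof of Theorem 3.1

### A.1 Setup and goal

We show that i.i.d. data pass the audit, and then bound a test martingale from below in terms of $U$ and $\Lambda$. We use three standard facts.

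- For a U-statistic $U$ of order $n$ on $nm$ i.i.d. observations, with kernel in $[0,1]$, we have $\mathbb P[U<\mathbb EU-\epsilon]\le e^{-2m\epsilon^2}$ [20].
- If the mean of a binomial distribution is an integer, it is a median [21]. Hence $\pi:=\mathbb P[|A|\ge n]\ge1/2$.
- For bounded $F$, we have $\int F\,d\mu\le\mathrm{KL}(\mu\|\nu)+\ln\int e^F\,d\nu$ (Donsker–Varadhan).

By construction, $u_N=\bar T$ and
$$u_{t-1}(h)=\Big(1-\frac1m\Big)u_t(h)+\frac1m\,u_t(h+W'_t).\tag{2}$$
The functions $u_t$ and $g_t$ depend on the data only through $W'_{t+1:N}$. Since $\varphi$ is $5/4$-Lipschitz on $[0,1]$,
$$|g_t(h,w)|\le\frac{5\delta}{256}\,|u_t(h+w)-u_t(h)|\le\frac1{50}.\tag{3}$$

### A.2 The audit under i.i.d. sampling

**Lemma A.1.** *If the $2N$ observations are i.i.d. with any law $Q$, then $\mathbb E\Lambda\le1$.*

*Proof.* For $|s|\le1/50$,
$$\frac1{1+s}\le1-(s-2s^2),\qquad e^{s-4s^2}\le1+(s-2s^2).\tag{4}$$
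The second inequality follows from $e^y\le1+y+y^2$ for $|y|\le1$ and $(1-4s)^2\le2$.

Work under the joint law of the data and the simulation. Put
$$\kappa_t=\int\big(g_t(H_{t-1},w)-2g_t(H_{t-1},w)^2\big)\,Q(dw),$$
and write $\Gamma=F+G$ with
$$F=\sum_t\big[\kappa_t-\ln(1+g_t(H_{t-1},W_t))\big],$$
$$G=\sum_t\big[g_t(H_{t-1},W'_t)-4g_t(H_{t-1},W'_t)^2-\kappa_t\big].$$

We treat $F$ forward in time. Condition on $W'_{1:N}$, on $W_{1:t-1}$, and on the simulation up to time $t-1$. This determines the earlier summands, $\kappa_t$ and $g_t(H_{t-1},\cdot)$. The observation $W_t$ still has law $Q$, because $r_s$ depends only on $W_{1:s}$. By (4), the exponential of the $t$-th summand has conditional mean at most $e^{\kappa_t}(1-\kappa_t)\le1$. Hence $\mathbb Ee^F\le1$.

We treat $G$ backward in time. Condition on $W_{1:N}$, on the entire simulation, and on $W'_{t+1:N}$. This determines the later summands, $\kappa_t$ and $g_t(H_{t-1},\cdot)$. The observation $W'_t$ still has law $Q$, because the predictor does not see the first half. By (4), the exponential of the $t$-th summand has conditional mean at most $e^{-\kappa_t}(1+\kappa_t)\le1$. Hence $\mathbb Ee^G\le1$.

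The Cauchy–Schwarz inequality gives $\mathbb E\Lambda=\mathbb Ee^{(F+G)/2}\le1$. ∎

### A.3 A martingale for online sampling

Fix a kernel $p$. Let $\mathbf E_p$ denote expectation over the same simulation, but with $Z_t^*\sim p_{X_t}$. Define
$$B_t(w)=1+\mathbf E_p\,g_t(H_{t-1},w),\qquad M(p)=\prod_{t=1}^N\frac{B_t(X_t,Z_t)}{\int B_t(X_t,z)\,p_{X_t}(dz)}.$$
The function $B_t$ is positive and is determined by $W'_{1:N}$ and $X_{1:t-1}$. Under any process of transition pairs of $p$, each factor therefore has conditional mean one, and
$$\mathbb E\,M(p)=1.\tag{5}$$

Let $U_p$ be the rejection probability of $T$ when $n$ covariates are drawn from $X_{1:N}$ without replacement and given fresh independent outputs from $p$.

**Lemma A.2.** *For every data set and every kernel $p$,*
$$\ln M(p)\ge\frac{m\delta}{64}\Big(\pi(U-U_p)-\frac\delta8\Big)-\frac2m\sum_{t=1}^N\mathrm{KL}(p_{X_t}\|r_t)-2\ln\Lambda.$$

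*Proof.* Let $\Phi_t=\mathbf E_p\,\varphi(u_t(H_t))$. Since $u_0(\emptyset)=\pi U$ and $\mathbf E_p\bar T(H_N)=\pi U_p$,
$$\Phi_0-\Phi_N\ge\pi(U-U_p)-\delta/8.\tag{6}$$

Condition on $H_{t-1}=h$, and write $u=u_t(h)$ and $d_t=u_t(h+W'_t)-u$. The index $t$ belongs to $A$ with probability $1/m$, so the conditional mean of $\varphi(u_t(H_t))$ is
$$\varphi(u)+\frac{64}{m\delta}\int g_t\big(h,(X_t,z)\big)\,p_{X_t}(dz).$$
By (2), and because $\varphi$ is quadratic,
$$\varphi(u_{t-1}(h))=\varphi(u)+\frac{64}{m\delta}\,g_t(h,W'_t)-\frac{\delta}{8m}\Big(1-\frac1m\Big)d_t^2.$$
Subtracting and averaging over $h$ gives
$$\int B_t(X_t,z)\,p_{X_t}(dz)-1=\frac{m\delta}{64}(\Phi_t-\Phi_{t-1})+\mathbf E_p\Big[g_t(H_{t-1},W'_t)-\frac{\delta^2}{512}\Big(1-\frac1m\Big)d_t^2\Big].$$
By (3) and $m\ge5$,
$$4g_t(H_{t-1},W'_t)^2\le\frac{\delta^2d_t^2}{640}\le\frac{\delta^2}{512}\Big(1-\frac1m\Big)d_t^2.$$

Apply $\ln y\le y-1$ to the denominators of $M(p)$. For the numerators, Jensen's inequality gives $\ln B_t(W_t)\ge\mathbf E_p\ln(1+g_t(H_{t-1},W_t))$. Summing over $t$,
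$$\ln M(p)\ge\frac{m\delta}{64}(\Phi_0-\Phi_N)-\mathbf E_p\Gamma.\tag{7}$$

For fixed data, $\Gamma$ is a bounded function of $(A,(Z^*_t)_{t\in A})$ that does not depend on $p$. By the chain rule, the divergence of the law of this variable under $\mathbf E_p$ from its law under $\mathbf E_r$ is $m^{-1}\sum_t\mathrm{KL}(p_{X_t}\|r_t)$. The Donsker–Varadhan inequality yields
$$\tfrac12\mathbf E_p\Gamma\le\frac1m\sum_t\mathrm{KL}(p_{X_t}\|r_t)+\ln\Lambda.$$
Combining this with (6) and (7) proves the lemma. ∎

### A.4 Level and power

**Level.** Fix $p\in\Theta_0$ and a process of transition pairs of $p$. If $T$ has independent level $a$, then $U_p\le a$ for every data set.

If $T$ has only i.i.d. level $a$, apply that guarantee to the empirical distribution of $X_{1:N}$. Sampling $n$ indices with replacement produces a repetition with probability at most $n^2/(2N)=n/(2m)$. Hence $U_p\le a+n/(2m)$. Under either assumption of the theorem, $U_p\le a+\delta/4$.

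Suppose that $T^{\mathrm{on}}$ rejects and that $\sum_t\mathrm{KL}(p_{X_t}\|r_t)\le R$. Then $U-U_p\ge\delta/2$, and Lemma A.2 together with (1) gives
$$\ln M(p)\ge\frac{m\delta^2}{512}-\frac{2R}m-2\ln\frac2\beta\ge\frac{m\delta^2}{1024}-2\ln\frac2\beta\ge\ln\frac1\alpha.$$
By (5) and Markov's inequality, this has probability at most $\alpha$. The second half of the data is itself a process of transition pairs, so the learning bound fails with probability at most $\eta$. The online level is therefore $\alpha+\eta$.

**Power.** Let the data be i.i.d. with law $Q$ and $\int T\,dQ^{\otimes n}\ge a+\delta$. Hoeffding's inequality and (1) give
$$\mathbb P[U<a+3\delta/4]\le e^{-m\delta^2/8}\le\beta/2.$$
Lemma A.1 and Markov's inequality give $\mathbb P[\Lambda>2/\beta]\le\beta/2$. ∎

## B Proof of Proposition 3.2

In case 1, use the uniform distribution on $\mathcal Z$.

In the other cases, identify distributions with their positive densities and put $D_t=-2\ln\int\sqrt{p_{X_t}r_t}$. The product $\prod_te^{D_t/2}\sqrt{r_t(Z_t)/p_{X_t}(Z_t)}$ has mean one. By Markov's inequality, with probability at least $1-\eta$,
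$$\sum_{t=1}^ND_t\le\sum_{t=1}^N\ln\frac{p_{X_t}(Z_t)}{r_t(Z_t)}+2\ln\frac1\eta.\tag{8}$$

**Case 2.** Use the predictive distributions $r_t=\mathcal N(\hat f_t,\rho^2v_t)$ of a centered Gaussian process with covariance $\rho^2k/\lambda$ and noise variance $\rho^2$. If $\mathbf K$ is the Gram matrix, then $v_t\ge1$ and $\prod_tv_t=\det(I+\mathbf K/\lambda)$.

The product $\prod_tr_t(Z_t)$ is the density of $\mathcal N(0,\rho^2(I+\mathbf K/\lambda))$ at $Z=Z_{1:N}$. Moreover,
$$Z^\top(I+\mathbf K/\lambda)^{-1}Z=\min_g\Big\{\sum_t(Z_t-g(X_t))^2+\lambda\|g\|_k^2\Big\}.$$
Taking $g=f$ bounds the sum on the right of (8) by $\lambda S^2/(2\rho^2)+\gamma_N$.

With $\Delta_t=f(X_t)-\hat f_t$, the Gaussian formulas give
$$D_t\ge\frac{\Delta_t^2}{2\rho^2(1+v_t)},\qquad\mathrm{KL}(p_{X_t}\|r_t)\le\frac{\Delta_t^2}{2\rho^2v_t}+\frac12\ln v_t\le2D_t+\frac12\ln v_t.$$
Summing proves the claim.

**Case 3.** Use the Bayesian predictor with a uniform prior on $\Theta_0$. The sum on the right of (8) is then at most $\ln|\Theta_0|$. Let $\Delta_t$ be the difference between the true and predicted success probabilities. Both lie in $[1/4,3/4]$, so the $\chi^2$ bound gives $\mathrm{KL}(p_{X_t}\|r_t)\le16\Delta_t^2/3$. Le Cam's inequality gives $\Delta_t^2\le1-e^{-D_t}\le D_t$, and the claim follows. ∎

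## C Proofs of the lower bounds

Suppose that a mixture of null processes of transition pairs is within total variation distance $\epsilon$ of $Q^{\otimes N}$. Then every test on $N$ observations with online level $\alpha$ has power at most $\alpha+\epsilon$. Each proof below constructs such a mixture.

### C.1 Proof of Theorem 4.1

Put $\theta=\sqrt K/n$.

**The test.** Call two observations *matched* if they have the same stratum and opposite groups. If there is no matched pair, let $T=1/2$. Otherwise, let $Z_+$ and $Z_-$ be the outputs of groups $1$ and $-1$ in the lexicographically first matched pair, and set
$$T=\tfrac12+\tfrac14(Z_+-Z_-).$$
For every fixed design, the null mean of $T$ is $1/2$.

Under $Q$, the number $C$ of matched pairs has mean
$$\mu=\binom n2\frac{\theta^2}{2K}=\frac{n-1}{4n}\ge\frac18.$$
Separating identical, overlapping and disjoint pairs gives $\mathbb EC^2\le\mu(1+n\theta/K+\mu)\le\mu(2+\mu)$. Hence $\mathbb P[C>0]\ge\mu/(2+\mu)\ge1/17$. The power is $1/2+\mathbb P[C>0]/8\ge1/2+1/136$.

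**One stratum.** Generate visits in continuous time on $[0,1/5]$, each marked with a group $i$ and an output $z$. Under the *reference law*, visits form a unit-rate Poisson process, and marks are independent with probabilities $(1+iz/4)/4$.

Associate a function $b$ with each trajectory. It starts at $b(0)=0$ and satisfies $b'=b$ between visits. At a visit with mark $(i,z)$, it resets to
$$b=\frac{(i+z)/2}{1+iz/4}\in\{0,\pm4/5\}.$$
Thus $|b|\le\frac45e^{1/5}<1$ throughout.

For a sign $\sigma$, define a second law as follows. Visits occur at rate $1/(1+\sigma b(t-))$. At each visit, the group is $i$ with probability $(1+\sigma i/2)/2$, and the output is then drawn independently with mean $\sigma/2$.

We compute the density of this law with respect to the reference law. The reset value of $b$ satisfies
$$(1+\sigma i/2)(1+\sigma z/2)=(1+iz/4)(1+\sigma b).$$
A visit at time $t$ therefore contributes the factor $(1+\sigma b(t))/(1+\sigma b(t-))$. An interval $(t_1,t_2)$ without visits contributes
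$$\exp\int_{t_1}^{t_2}\Big(1-\frac1{1+\sigma b}\Big)dt=\frac{1+\sigma b(t_2-)}{1+\sigma b(t_1)},$$
because $b'=b$. The product telescopes to $1+\sigma b(1/5)$. Averaging over a uniform sign $\sigma$ gives exactly the reference law.

**The mixture.** Draw $\sigma\in\{\pm1\}^K$ uniformly, run the strata independently, and list all visits in time order. After averaging over $\sigma$, the list has length $\Pi\sim\mathrm{Poisson}(K/5)$. Given its length, its entries are i.i.d. with law $Q(\cdot\mid X\ne\varnothing)$.

Independently mark each of $N$ slots with probability $\theta$. Fill the marked slots from the list, in order, while it lasts. Fill every other slot with the covariate $\varnothing$ and a fair sign. Given $\sigma$, this is a process of transition pairs of $p^\sigma$.

The mixture can be coupled to agree with $Q^{\otimes N}$ unless the number $B$ of marked slots exceeds $\Pi$. By independence,
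$$\mathbb P[B>\Pi]\le\mathbb EB\cdot\mathbb E\frac1{\Pi+1}\le\frac{5N\theta}K=\frac{5N}{n\sqrt K}.\qquad∎$$

### C.2 Realizing a sequence of output distributions by one kernel

The remaining examples share one construction. Let $\mathcal V$ be a standard Borel space and let $*\in\mathcal Z$. Let $J:(\mathcal V\times\mathcal Z)^2\to\{0,1\}$ be measurable, symmetric, and zero whenever one of the outputs is $*$. For distributions $y,y'$ on $\mathcal Z$, call $(v,y)$ and $(v',y')$ *compatible* if
$$\iint J\big((v,z),(v',z')\big)\,y(dz)\,y'(dz')\le\tfrac12.$$

Take $\mathcal X=\mathcal V\times[0,1]^{\mathbb N}$, and call the second component the *tag*. Two covariates *clash* if their tags agree in some coordinate. Independent uniform tags almost surely do not clash.

Let $\Theta_J$ consist of the kernels $p$ such that $(v,p_x)$ and $(v',p_{x'})$ are compatible for all non-clashing $x=(v,\tau)$ and $x'=(v',\tau')$.

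**Lemma C.1.** *Let $(V_t,y_t,Z_t)_{t\le N}$ be a process in which each $y_t$ is a distribution supported on at most $\ell<\infty$ points. Assume that:*

1. *given $(V_{1:t},y_{1:t},Z_{1:t-1})$, the output $Z_t$ has law $y_t$;*
2. *almost surely, $(V_t,y_t)$ and $(V_s,y_s)$ are compatible for all $t<s$.*

*Attach independent uniform tags $\tau_t$. Then the law of $((V_t,\tau_t),Z_t)_{t\le N}$ is a mixture of laws of processes of transition pairs of kernels in $\Theta_J$.*

*Proof.* Take a complete $\ell$-ary tree with $N$ levels. Starting at the root, draw a pair $(V_\omega,y_\omega)$ at each node $\omega$ from the conditional law of the process given the history leading to that node. Label the outgoing edges with the atoms of $y_\omega$, and discard unused branches.

Independently, assign tags to the nodes of the complete tree. For each pair of nodes neither of which is an ancestor of the other, reserve a separate coordinate and give both tags the same uniform value there. Draw these shared values and all remaining coordinates independently and uniformly. The tags are almost surely distinct. Along any fixed path from the root, they are i.i.d. uniform.

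Define $p_{(V_\omega,\tau_\omega)}=y_\omega$ at the retained nodes, and $p_x=\delta_*$ elsewhere. Given the tree, start at the root, sample $p$ at the covariate of the current node, and follow the edge labeled by the output. This is a process of transition pairs of $p$. By the first assumption and induction on $t$, averaging over the tree gives the required law.

It remains to check that $p\in\Theta_J$ almost surely. Two nodes that do not lie on a common path clash. Every retained path has positive probability given the tree, so the second assumption implies that nodes on a common path are almost surely compatible. Finally, $(v,\delta_*)$ is compatible with every pair. ∎

### C.3 Proof of Theorem 4.3

Let $\mathcal V=[0,1]^{\mathbb N\times\mathbb N}$ and $\mathcal Z=\mathcal V\cup\{*\}$. Set $J((v,z),(v',z'))=1$ exactly when neither output is $*$, $z$ differs from $v'$ in every coordinate, and $z'$ differs from $v$ in every coordinate. Under $Q$, the covariate is uniform and the output is independent and uniform on $\mathcal V$.

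Let $T=J$ if the two covariates do not clash, and $T=0$ otherwise. This test has independent level $1/2$ for $\Theta_J$ and power $1$.

Fix $N$, and draw all $V_t$ and $Z_t$ independently and uniformly. Define a *decoy* $\tilde Z_t$ by copying coordinate $(t,s)$ from $V_s$ for each $t<s\le N$, and filling its other coordinates with fresh uniform values. Different decoys copy different coordinates. Hence $\tilde Z_t$ is uniform and independent of $(V_{1:t},\tilde Z_{1:t-1},Z_{1:t})$.

Set $y_t=\frac12(\delta_{Z_t}+\delta_{\tilde Z_t})$. Given the past and $V_t$, the variables $Z_t$ and $\tilde Z_t$ are i.i.d., which gives the first assumption of Lemma C.1. For $s>t$, the decoy $\tilde Z_t$ agrees with $V_s$ in a coordinate, which gives the second. Thus $Q^{\otimes N}$ is exactly a mixture of null processes. ∎

### C.4 Proof of Theorem 4.2

We now construct decoys in a finite vector space. Let $\mathcal Z=\mathbb F_8^d$ and $*=0$. Put $K=\binom n2$, and choose an integer $L\ge100\max\{n,Kd\}^2$.

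An element $v=(\nu,c,\xi)$ of $\mathcal V$ consists of a *name* $\nu\in[L]$ and two tables $c\in[K]^L$ and $\xi\in\mathcal Z^L$. Call $v$ and $v'$ *adjacent* if $\nu\ne\nu'$ and $c[\nu']=c'[\nu]$. Set $J((v,z),(v',z'))=1$ exactly when $v$ and $v'$ are adjacent and
$$\xi'[\nu]^\top z\ne0,\qquad\xi[\nu']^\top z'\ne0.$$
Under $Q$, the covariate is uniform and the output is independent of it. The output is $0$ with probability $1/8$ and is otherwise uniform on $\mathcal Z\setminus\{0\}$.

**The test.** Suppose that the $n$ names are distinct, no covariates clash, and some pair is adjacent. Then let $T$ be the value of $J$ on the lexicographically first adjacent pair. In every other case, let $T=1/2$. This test has independent level $1/2$ for $\Theta_J$.

Given distinct names, the $K$ pairs are adjacent independently with probability $1/K$. The first case therefore has probability at least $0.99(1-e^{-1})\ge1/2$ under $Q$. In that case, $J=1$ with probability $(7/8)^4\ge7/12$. The power is thus at least $1/2+1/24$.

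**The mixture.** Let $N\le Kd/8$. Draw $(V_t,Z_t)_{t\le N}$ as under $Q$, conditioned on the names being distinct. The conditioning changes the law by at most $1/100$ in total variation.

For each $t$, let $E_t$ record, for every $s>t$, the vector $\xi_s[\nu_t]$ and whether $V_s$ is adjacent to $V_t$. Condition on all names and on all table entries except $(c_s[\nu_t],\xi_s[\nu_t])_{s>t}$. This determines $V_{1:t}$ and $E_{1:t-1}$, while $E_t$ still consists of independent uniform vectors and independent Bernoulli$(1/K)$ variables. Hence $E_t$ is independent of $(V_{1:t},E_{1:t-1},Z_{1:N})$.

Let $O_t$ be the event that $V_t$ has at least $d$ later neighbors. By Markov's inequality,
$$o_t:=\mathbb P[O_t]\le\frac N{Kd}\le\frac18.$$
Outside $O_t$, fewer than $d$ linear equations $\xi_s[\nu_t]^\top z=0$ arise from later neighbors $V_s$, so they have a nonzero common solution. Choose a decoy $\tilde Z_t$ uniformly among the nonzero solutions, using fresh randomness. The law of the solution space is invariant under invertible linear maps. Given $O_t^c$, the decoy is therefore uniform on $\mathcal Z\setminus\{0\}$.

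Let $I_t$ be a blank symbol on $O_t\cup\{Z_t=0\}$, and the unordered pair $\{Z_t,\tilde Z_t\}$ otherwise. Let $y_t$ be the conditional law of $Z_t$ given $I_t$. Since $(I_t,Z_t)$ is independent of $(V_{1:t},I_{1:t-1},Z_{1:t-1})$, the first assumption of Lemma C.1 holds.

If $I_t$ is blank, then
$$y_t(\mathcal Z\setminus\{0\})=\frac{7o_t}{7o_t+1}<\frac12.$$
If it is not blank, $Z_t$ and $\tilde Z_t$ are conditionally i.i.d., so $y_t=\frac12(\delta_{Z_t}+\delta_{\tilde Z_t})$. In both cases, every later neighbor $V_s$ satisfies
$$y_t\{z:\xi_s[\nu_t]^\top z\ne0\}\le\tfrac12.$$
Non-adjacent pairs are always compatible, so the second assumption holds as well. Lemma C.1 gives a mixture of null processes within $1/100$ of $Q^{\otimes N}$. Since $Kd/8=n(n-1)d/16$, the theorem follows. ∎
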